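\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\LW}{\mathtt{LW}}
\newcommand{\UE}{\mathtt{UE}}
\newcommand{\OBJ}{\mathtt{OBJ}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\ee}{\mathrm{e}}
\DeclareMathOperator{\rank}{rank}

\title{Beyond Equilibrium: The Exact Trade-off among Truthfulness, Welfare and User Experience in Deterministic Online Platform-Wide Marketing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Liquid Payment Auction of Li et al.\ is truthful and optimal for stock-constrained sellers once pacing has reached equilibrium on stationary traffic. We ask what can be promised about the running system, when traffic is adversarial and budgets and ROI targets are private. We determine the exact trade-off for deterministic online mechanisms that may split requests and decline orders beyond the reported stock. Suppose that truthful reporting must secure a fraction $a$ of the sales available from any affordable misreport, and that users must receive a fraction $1-\lambda$ of the best possible experience. Then the supremum of the achievable competitive ratios for liquid welfare is
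\[
\Gamma(a,\lambda)=\lambda-\frac{\lambda^2}{\lambda+a}\exp\Big(\frac{a-1}{\lambda}\Big),\qquad a,\lambda\in(0,1].
\]
Without an experience requirement, this rises from $1/2$ under exact truthfulness to the algorithmic limit $1-1/\ee$. The optimal auction leaves a seller's bid constant until she has sold a fraction $a$ of her stock, and paces it afterwards. The exactly truthful frontier $\lambda/(1+\lambda)$ is also optimal for profit-maximizing sellers, among measurable mechanisms. If stocks cannot be overstated, a different pacing rule is exactly truthful and obtains more than $0.562$ of the optimal liquid welfare.
\end{abstract}

\section{Introduction}
In the platform-wide marketing service QuanZhanTui, a seller reports a budget and a return-on-investment (ROI) target, and an auto-bidder competes for her over all the traffic of an e-commerce platform. Li et al.~\cite{Li} model such a seller as a \emph{stock-constrained value maximizer} and propose the Liquid Payment Auction (LPA), which charges each seller her contribution to liquid welfare. They prove that LPA is truthful and optimal at a pacing equilibrium of a fixed request distribution.

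A seller, however, reports to a pacing algorithm that does not know the future. During a promotion or a change of season there may be no distribution for that algorithm to learn. This raises three questions. Can the auction and its pacing algorithm be truthful together on every request sequence? How much welfare does that cost? How does the cost depend on the experience promised to users?

\begin{example}[\textsf{ORDINARY PACING}]\label{ex:one}
A seller holds 1,000 umbrellas. Her auto-bidder lowers her bid as the sold fraction of her stock grows, to save stock for cheaper traffic. Traffic is plentiful and its price stays constant, and her bid falls below that price when 30\% is sold. She sells 300 umbrellas. Had she tripled her reported budget, and with it her apparent stock, she would have sold 900 at the same ROI and within her true budget.
\end{example}

\begin{example}[\textsf{DELAYED PACING}]
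Suppose instead that her bid stays constant until 80\% of the stock is sold. If it beats the market price she sells at least 800 umbrellas, and no report can improve her sales by more than a quarter. If it does not, a larger budget is of no use to her.
\end{example}

We prove that delayed pacing is optimal among all deterministic mechanisms, for every level of truthfulness and of user experience. The terms in the following statement are defined in Section~\ref{sec:model}.

\begin{theorem}\label{thm:main}
Let $a,\lambda\in(0,1]$. Consider deterministic online mechanisms for divisible requests that are $a$-truthful for stock-constrained value maximizers and always obtain a fraction $1-\lambda$ of the optimal user experience. The supremum of their competitive ratios for liquid welfare is
\[
\Gamma(a,\lambda)=\lambda-\frac{\lambda^2}{\lambda+a}\exp\Big(\frac{a-1}{\lambda}\Big).
\]
For exact truthfulness ($a=1$) the supremum equals $\lambda/(1+\lambda)$ and is attained.
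\end{theorem}

\begin{center}
\begin{tabular}{|c|cccc|}\hline
$\Gamma(a,\lambda)$ & $a=1$ & $a=0.8$ & $a=0.5$ & $a\to0$\\\hline
$\lambda=1$   & 0.500 & 0.545 & 0.596 & 0.632\\
$\lambda=0.5$ & 0.333 & 0.371 & 0.408 & 0.432\\
$\lambda=0.2$ & 0.167 & 0.185 & 0.195 & 0.199\\\hline
\end{tabular}
\end{center}

The examples hide two difficulties. First, prices are not fixed. A seller who bids more leaves her rivals with more stock, and they then bid more against her. Second, a mechanism sees every report and may use one seller's stock to decide how to treat another. An impossibility proof must therefore fix all stocks in advance and still defeat every such dependence. Our contributions are as follows.
\begin{itemize}
\item We introduce the Delayed Liquid Payment Auction (DLPA) and prove the positive half of Theorem~\ref{thm:main} for any number of slots and arbitrary values. The key step shows that a constant bid sells at least as much as any lower paced bid, whatever pacing functions the rivals use.
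\item We prove the matching impossibility for arbitrary allocation and payment rules. It needs only one slot, binary values and known ROI targets.
\item For the weighted objective of \cite{Li}, we show that $\Gamma(a,1)$ is the optimal ratio when experience is proportional to sales or when ROI targets are public. We also extend the exactly truthful frontier to profit-maximizing sellers and measurable mechanisms.
\item We show that verifying stocks breaks the barrier of $1/2$: an exactly truthful auction is then $0.562$-competitive for liquid welfare.
\end{itemize}

\subsection{Related Work}
\textbf{Truthful reporting of auto-bidding constraints} is studied offline or at equilibrium in \cite{AMP,Xing,Li}. For value maximizers whose value does not saturate, Liu, Shen and Wang~\cite{LSW} give a truthful market-clearing mechanism with half of the first-best revenue, together with an online algorithm that converges to its outcome. Lucier et al.~\cite{LPSZ} prove welfare guarantees for learning auto-bidders whose constraints are given. Our incentive guarantee concerns the online procedure itself and holds for every request sequence.

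\textbf{Online budgeted allocation} has optimal ratio $1-1/\ee$ when bids are small and incentives are ignored \cite{KP,MSVV}. We use the pacing function of Mehta et al.~\cite{MSVV}, the primal--dual analysis of \cite{BJN,DJ}, and a version of the shrinking-set adversary of \cite{KP}. Splitting traffic between two objectives, and the limiting curve $\lambda(1-\ee^{-1/\lambda})$, appear in bicriteria online matching~\cite{KMZ}.

\textbf{Allocation with unknown budgets} \cite{Udwani,Vazirani} is the closest line of work. Udwani~\cite{Udwani} proves that a deterministic algorithm that sees no budget until it is exhausted cannot beat $1/2$, and gives a randomized one with ratio $0.522$. Our hard instance follows his two-phase plan, and we process requests in continuous time as his fractional algorithm does. His adversary chooses the budgets during the run, which is impossible against a mechanism that has already read them. We replace that step by an averaging argument over the equal-revenue distribution, a device from the theory of competitive auctions~\cite{GHKSW}.

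\textbf{Truthful mechanisms with online items} are studied by Feldman et al.~\cite{FFLMR} for unit-demand buyers. They show that greedy and perturbed greedy matching are monotone, and hence truthful with deferred payments when edges are public. Capacities there are known, whereas private capacities drive our impossibility. We measure approximate truthfulness by the reciprocal of the incentive ratio of Chen, Deng and Zhang~\cite{CDZ}.

\section{Problem Formulation}\label{sec:model}
\textbf{Auction process.} There are $n$ sellers and $m\le n$ slots with exposure rates $\beta_1\ge\dots\ge\beta_m\ge0$. Put $\beta_j=0$ for $j>m$ and $\rho(k)=\beta_1+\dots+\beta_k$. Requests $t=1,\dots,T$ arrive one at a time. Request $t$ reveals each seller's sales value $v_{it}\ge0$ and user experience $e_{it}\ge0$ per unit of exposure. Requests are divisible, so the feasible exposure vectors are the mixtures of slot assignments:
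\[
\F=\Big\{x\in\mathbb{R}^n_{\ge0}:\ x(A):=\sum_{i\in A}x_i\le\rho(|A|)\ \text{ for all }A\subseteq[n]\Big\}.
\]
For scores $r\in\mathbb{R}^n_{\ge0}$, let $\rank(r)\in\F$ give exposure $\beta_j$ to the seller with the $j$-th highest score, with ties broken by index. Since $r\cdot x=\int_0^\infty x(\{i:r_i\ge\sigma\})\,d\sigma$, the vector $\rank(r)$ maximizes $r\cdot x$ over $\F$, and every maximizer $x$ satisfies
\begin{equation}\label{eq:tight}
x(A)=\rho(|A|)\quad\text{for }A=\{i:r_i\ge\sigma\}\text{ and every }\sigma>0.
\end{equation}

\textbf{Seller model.} We use the model of \cite{Li}. A seller with budget $B_i>0$ and ROI target $\tau_i>0$ has stock $S_i=\tau_iB_i$ and will pay up to $w_i=1/\tau_i$ per unit of sales. We call $(S_i,w_i)$ her type. Sales $V$ with payment $p$ are \emph{affordable} if $p\le w_i\min\{S_i,V\}$. She maximizes her \emph{value} $\min\{S_i,V\}$ over affordable outcomes.

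\textbf{Information assumptions.} Types are private and are reported before the first request. The request sequence is arbitrary. A mechanism is a deterministic rule that, given the reports and requests $1,\dots,t$, chooses $x_t\in\F$ and accepts sales between $0$ and $v_{it}x_{it}$ for each seller. It also specifies the payments due if traffic ends at $t$. We write $W_i(t)=\sum_{t'\le t}v_{it'}x_{it'}$ for demand and $V_i(t)\le W_i(t)$ for accepted sales, omitting $t$ when $t=T$.

Our auctions decline orders beyond the reported stock, whereas LPA leaves such orders uncharged. Our impossibility result allows both conventions. It also covers randomized mechanisms if sellers apply their objective and constraint to expected sales and payments, as in \cite[Section~4]{Li}, because such a mechanism can be replaced by its expectation. It does not cover randomized mechanisms for sellers who judge each outcome of the coins separately.

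\textbf{Platform objective.} As in \cite{Li}, liquid welfare and user experience are
\[
\LW=\sum_iw_i\min\{S_i,V_i\},\qquad \UE=\sum_{t,i}e_{it}x_{it},
\]
so experience is counted whether or not stock remains. The weighted objective is $\OBJ=\LW+\kappa\UE$, where $\kappa>0$. For an offline allocation $x^*\in\F^T$ with demands $W_i^*$, the quantities $\LW(x^*)$ and $\UE(x^*)$ are computed with all sales accepted. The offline maxima of the three objectives are $\LW^*$, $\UE^*$ and $\OBJ^*$. A mechanism is \emph{$\gamma$-competitive} for an objective if, under truthful reports, it obtains a fraction $\gamma$ of that maximum on every instance.

\textbf{Auction design problem.} We seek the best ratio for $\LW$ among mechanisms that are $(1-\lambda)$-competitive for $\UE$ and satisfy the following condition.

\begin{definition}[$a$-truthfulness]
A mechanism is \emph{$a$-truthful} if the following holds for every request sequence, seller, true type and reports of the others. The truthful outcome is affordable, and its value is at least $a$ times that of any affordable outcome obtainable by another report. It is \emph{exactly truthful} if this holds with $a=1$.
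\end{definition}

\section{Delayed Liquid Payment Auction}
Fix $a,\lambda\in(0,1]$ and abbreviate
\[
\theta=\ee^{(a-1)/\lambda},\qquad \Gamma=\Gamma(a,\lambda)=\lambda-\frac{\lambda^2\theta}{\lambda+a}.
\]

\subsection{Auction Rule of DLPA}
The ideal pacing factor, as a function of the sold fraction $y$ of the stock, is
\[
g_0(y)=\begin{cases}
\Gamma/\lambda, & 0\le y<a,\\
1-\ee^{(y-1)/\lambda}, & a\le y<1,\\
0,& y\ge1.
\end{cases}
\]
It is nonincreasing and at most $1$, because
\begin{equation}\label{eq:flat}
\frac{\Gamma}{\lambda}=1-\theta+\frac{\theta a}{\lambda+a}.
\end{equation}
Given $\epsilon>0$, round $g_0$ up to a nonincreasing, right-continuous step function $g$ with $O(1+1/\epsilon)$ steps, such that $g_0\le g\le g_0+\epsilon$ and $g=g_0$ outside $[a,1)$. When $a=1$ no rounding is needed, and we take $g=g_0$ and $\epsilon=0$.

\begin{definition}[DLPA]
Request $t$ is processed during the time interval $z\in[t-1,t)$. Given the reports $(S_i,w_i)$ and starting from $W_i(0)=0$:
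\begin{enumerate}
\item Seller $i$ has multiplier $\mu_i(z)=w_i\,g(W_i(z)/S_i)$ and bids $\mu_i(z)v_{it}$.
\item Exposure is allocated at rate
\begin{equation}\label{eq:rule}
x(z)=\lambda\rank\big((\mu_i(z)v_{it})_i\big)+(1-\lambda)\rank\big((e_{it})_i\big),
\end{equation}
and $W_i$ grows at rate $v_{it}x_i(z)$. The allocation of the request is $x_t=\int_{t-1}^tx(z)\,dz\in\F$.
\item Seller $i$ has sales $V_i=\min\{S_i,W_i\}$ and pays $w_iV_i$.
\end{enumerate}
\end{definition}

Each multiplier changes finitely often, so $x(z)$ is a well-defined, right-continuous step function. As in LPA, payments can be collected with each sale, and revenue equals liquid welfare under truthful reports.

\subsection{Theoretical Motivation}
Example~\ref{ex:one} suggests that the bid should not fall before a fraction $a$ is sold. The rest of $g_0$ is determined by the usual primal--dual condition \cite{BJN,DJ}, which we use in the following form.

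\begin{lemma}\label{lem:dual}
Let $g\ge0$ be nonincreasing, $G(y)=\int_0^yg$ and $u(y)=\min\{y,1\}-G(y)$. Suppose that $u\ge0$ and $u+\lambda g\ge\gamma$ on $[0,\infty)$. Then for all $S>0$ and $W,W^*\ge0$,
\[
\min\{S,W\}-\gamma\min\{S,W^*\}\ \ge\ S\,G(W/S)-\lambda\,g(W/S)\,W^*.
\]
\end{lemma}
\begin{proof}
With $y=W/S$, the claim reads $Su(y)+\lambda g(y)W^*\ge\gamma\min\{S,W^*\}$. The left side is at least $(u(y)+\lambda g(y))\min\{S,W^*\}$.
\end{proof}

The function $g_0$ makes this condition tight at $y=0$ and on all of $[a,\infty)$, and $\Gamma$ is the constant for which it reaches zero exactly when the stock runs out.

\section{Theoretical Analysis of DLPA}
Theorem~\ref{thm:main} follows from Theorems~\ref{thm:ic}, \ref{thm:welfare} and~\ref{thm:lower}.

\subsection{Incentives}
\begin{theorem}\label{thm:ic}
DLPA is $a$-truthful. Moreover, a seller whose truthful sales are below a fraction $a$ of her stock gains nothing from any affordable misreport.
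\end{theorem}
\begin{proof}
Call $\psi:[0,\infty)\to[0,\infty)$ a \emph{schedule} if it is nonincreasing, right-continuous and takes finitely many values. We need the following lemma, whose proof comes last.

\begin{lemma}\label{lem:compare}
Consider two runs $H$ and $L$ of rule~\eqref{eq:rule} on the same requests. In both runs, each seller $j\ne i$ has multiplier $\psi_j(W_j)$ for a fixed schedule $\psi_j$. Seller $i$ has a constant multiplier $\omega$ in $H$ and follows a schedule $\psi_i\le\omega$ in $L$. Then $W_i^L(T)\le W_i^H(T)$.
\end{lemma}

Let seller $i$ have type $(S,w)$. Let $\overline W$ be her final demand in the run $H$ with $\omega=w\Gamma/\lambda$. The truthful run coincides with $H$ until her demand reaches $aS$. Her truthful sales therefore satisfy
\begin{equation}\label{eq:truth}
V\ge\min\{\overline W,aS\},
\end{equation}
and the truthful outcome is affordable.

Consider a report $(S',w')$ that produces sales $V'>0$. If $w'>w$, the payment $w'V'$ is not affordable. If $w'\le w$, her multiplier never exceeds $\omega$, so Lemma~\ref{lem:compare} bounds her value by $\min\{S,\overline W\}$. By \eqref{eq:truth}, this is at most $V/a$, and it is at most $V$ when $V<aS$.

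It remains to prove Lemma~\ref{lem:compare}. Put $D_j(z)=W_j^L(z)-W_j^H(z)$.

\textbf{Step 1: $D_j(z)\ge0$ for all $j\ne i$ and all $z$.} This step extends a coupling used for constant bids in \cite{Udwani}. Let $[0,z_0]$ be the maximal initial interval on which the claim holds. It is closed by continuity. Suppose $z_0<T$. At $z_0$ every seller, including $i$, has a weakly larger multiplier in $H$ than in $L$. If $j\neq i$ and $D_j(z_0)=0$, then $j$ has the same bid in both runs and faces weakly larger bids in $H$, so $x_j^H(z_0)\le x_j^L(z_0)$. All rates are constant just after $z_0$, so $D_j$ stays nonnegative for a while. If $D_j(z_0)>0$, the same follows from continuity. This contradicts maximality.

\textbf{Step 2: $D_i(T)\le0$.} The second term of \eqref{eq:rule} is the same in both runs. The first term in $H$ maximizes the sum of exposures weighted by the bids of $H$. Hence, with dots denoting right derivatives,
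\[
\sum_{j}\mu_j^H(z)\,\dot D_j(z)\le0\qquad\text{for all }z\in[0,T).
\]
For $j\ne i$, the function $\mu_j^H$ is a nonnegative, nonincreasing step function of time. It is thus a nonnegative combination $\sum_kc_k\mathbf{1}_{[0,z_k)}$ of indicators of initial intervals. By Step~1,
\[
\int_0^T\mu_j^H\dot D_j\,dz=\sum_kc_kD_j(z_k)\ge0 .
\]
Integrating the previous inequality gives $\omega D_i(T)\le0$. This proves the lemma if $\omega>0$. If $\omega=0$, the two runs are identical.
\end{proof}

\subsection{Welfare and User Experience}
\begin{theorem}\label{thm:welfare}
DLPA satisfies $\LW\ge(\Gamma-\epsilon)\LW^*$ and $\UE\ge(1-\lambda)\UE^*$.
\end{theorem}
\begin{proof}
The second term of \eqref{eq:rule} alone yields $(1-\lambda)\UE^*$.

For welfare, let $u_0(y)=\min\{y,1\}-\int_0^yg_0\ge0$. On $[0,a)$ we have $u_0+\lambda g_0\ge\lambda g_0=\Gamma$. For $y\in[a,1]$,
\[
u_0(y)+\lambda g_0(y)=\frac{a\lambda\theta}{\lambda+a}+\lambda\big(\ee^{(y-1)/\lambda}-\theta\big)+\lambda\big(1-\ee^{(y-1)/\lambda}\big)=\Gamma,
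\]
and the sum is constant for $y\ge1$. Rounding $g_0$ up to $g$ lowers $u_0$ by at most $\epsilon$. It also keeps $u_0$ nonnegative, since $g\le1$ and $g$ vanishes on $[1,\infty)$. So Lemma~\ref{lem:dual} applies to $g$ with $\gamma=\Gamma-\epsilon$.

Let $x^*$ be any offline allocation. Multipliers only decrease, so for $z\in[t-1,t)$,
\begin{equation}\label{eq:instant}
\sum_i\mu_i(z)v_{it}x_i(z)\ \ge\ \lambda\sum_i\mu_i(z)v_{it}x^*_{it}\ \ge\ \lambda\sum_i\mu_i(T)v_{it}x^*_{it}.
\end{equation}
Integrating over $[0,T]$ gives
\begin{equation}\label{eq:sum}
\sum_iw_iS_i\,G(W_i/S_i)\ \ge\ \lambda\sum_iw_i\,g(W_i/S_i)\,W_i^*.
\end{equation}
Multiply the inequality of Lemma~\ref{lem:dual} by $w_i$ and sum over $i$. By \eqref{eq:sum}, $\LW\ge(\Gamma-\epsilon)\LW(x^*)$.
\end{proof}

\subsection{Optimality among All Deterministic Mechanisms}
\begin{theorem}\label{thm:lower}
An $a$-truthful mechanism that is $(1-\lambda)$-competitive for $\UE$ has competitive ratio at most $\Gamma(a,\lambda)$ for $\LW$. This holds even with one slot, values in $\{0,1\}$, all $w_i$ known to be $1$, and arbitrarily large stocks.
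\end{theorem}
\begin{proof}
Fix an integer $h\ge2$ and put $\epsilon=1/h$. Choose an integer $J\ge6h/a$, and then a sufficiently large integer $n\ge h2^J$. Set
\[
N=nh^2,\qquad \Delta=h^22^J\le\epsilon N.
\]
There is one slot, with $\beta_1=1$. Sellers $1,\dots,n$ have $w_i=1$ and $e_{it}=0$. An extra product $0$ has $v_{0t}=0$ and $e_{0t}=1$ on every request. Traffic may end at any time, so the experience guarantee implies
\begin{equation}\label{eq:prefix}
\sum_{i=1}^nV_i(t)\le\lambda t\qquad\text{for every }t.
\end{equation}
The first phase consists of $N$ requests with $v_{it}=1$ for all $i\ge1$. Write $Y_i(t)=\min\{S_i,V_i(t)\}$, and call seller $i\ge1$ \emph{light} if $Y_i(N)<a(S_i-1)$. We first find stocks for which the light sellers could absorb the whole phase but receive almost none of it.

\textbf{Step 1: a consequence of truthfulness.} Fix a seller and the other reports. Let $V(S,t)$ be her sales after $t\le N$ requests when she reports stock $S$. We claim that
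\begin{equation}\label{eq:star}
S<S'\ \text{ and }\ V(S',t)\le S\quad\Longrightarrow\quad\min\{S,V(S,t)\}\ge aV(S',t).
\end{equation}
Indeed, suppose traffic ends at $t$. The report $S'$ is charged at most $V(S',t)$, because its outcome is affordable to a seller whose stock is $S'$. That outcome is then also affordable to a seller whose stock is $S$, and $a$-truthfulness gives \eqref{eq:star}.

It follows that if she is light with stock $S\ge1$, then $V(S',N)\le S-1$ for every $S'>S$. Otherwise, take the first $t$ with $V(S',t)>S-1$. One request adds at most $1$, so $V(S',t)\le S$. Then \eqref{eq:star} gives $\min\{S,V(S,N)\}\ge\min\{S,V(S,t)\}>a(S-1)$, a contradiction.

\textbf{Step 2: choosing the stocks.} Draw the stocks independently from $\{h2^j:0\le j\le J\}$ with $\Pr[S_i\ge h2^j]=2^{-j}$. Condition on the stocks of all sellers except $i$. If some stock in the support makes $i$ light, let $S$ be the smallest one. By Step~1, $Y_i(N)\le S$ whenever $S_i\ge S$. Therefore
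\[
\mathbb{E}\big[Y_i(N)\,\mathbf{1}\{i\text{ is light}\}\big]\le S\Pr[S_i\ge S]=h.
\]
If no stock makes $i$ light, this expectation is zero. Summing over $i$ gives at most $nh=\epsilon N$. By Markov's inequality, with probability at least $1/2$,
\begin{equation}\label{eq:light}
\sum_{i\text{ light}}Y_i(N)\le2\epsilon N.
\end{equation}
Also, $\mathbb{E}[S_i]=h(J/2+1)\ge3h^2/a+h$. For large $n$, the law of large numbers gives $\sum_iS_i\ge3N/a$ with probability greater than $1/2$. Fix stocks for which both events hold.

Let $X$ be the set of sellers $i\ge1$ who are not light, and put $s=\sum_{i\in X}S_i$ and $M=\sum_{i\in X}Y_i(N)$. Since $S_i-1\ge(1-\epsilon)S_i$,
\begin{equation}\label{eq:M}
a(1-\epsilon)s\le M\le\lambda N.
\end{equation}
Thus $s\le2N/a$, and the light sellers have total stock at least $N$. If $X$ is empty, end the traffic. Then $\LW\le2\epsilon N\le2\epsilon\LW^*$. Assume from now on that $X\ne\emptyset$.

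\textbf{Step 3: the second phase.} Start with $X_1=X$. In round $k$, send $\Delta$ requests with value $1$ for the sellers in $X_k$ and value $0$ for all others. Then remove sellers from $X_k$ in increasing order of their current fill $Y_i/S_i$, for as long as the stock removed in this round stays at most $\Delta$. The remaining sellers form $X_{k+1}$. Stop after the round $K$ that empties the set.

Let $s_k$ be the total stock of $X_k$. No stock exceeds $h2^J=\epsilon\Delta$, so $s_k-s_{k+1}\ge(1-\epsilon)\Delta$ for $k<K$. An offline allocation can give the first phase to the light sellers, and round $k$ to the sellers removed after it. Hence
\begin{equation}\label{eq:opt}
\LW^*\ge N+s.
\end{equation}

\textbf{Step 4: bounding the mechanism.} Let $d_k$ be the increase of $\sum_iY_i$ in round $k$. The stock-weighted average fill of the remaining sellers starts at $M/s$ and grows by $d_k/s_k$ in round $k$. Removing the least-filled sellers does not lower it, and it never exceeds $1$. Therefore $\sum_kd_k/s_k\le1-M/s$.

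Define $f(y)=\max\{0,1-\theta s/y\}$ for $y>0$, and $f_k=f(s_k)$ for $1\le k\le K$. Since $1\le\theta s/s_k+f_k$, we obtain $\sum_kd_k\le\theta(s-M)+\sum_kf_kd_k$. Put $f_0=\Gamma/\lambda$. Using \eqref{eq:light} and then \eqref{eq:flat},
\begin{equation}\label{eq:alg}
\LW\le2\epsilon N+M+\sum_{k=1}^Kd_k\le2\epsilon N+\theta s-\frac{\theta a}{\lambda+a}M+\Big(f_0M+\sum_{k=1}^Kf_kd_k\Big).
\end{equation}
The weights satisfy $f_0\ge f_1=1-\theta\ge f_2\ge\dots\ge f_K\ge0$. By \eqref{eq:prefix}, $M+d_1+\dots+d_k\le\lambda(N+k\Delta)$ for $0\le k\le K$. Summation by parts therefore bounds the bracket in \eqref{eq:alg} by
\[
\Gamma N+\lambda\Delta\sum_{k=1}^Kf_k .
\]
The function $f$ is nondecreasing, so $(1-\epsilon)\Delta f_k\le\int_{s_k}^{s_{k-1}}f$ for $k\ge2$. Also $\int_0^sf=s(1-\theta+\theta\ln\theta)\le s$ and $1/(1-\epsilon)\le1+2\epsilon$. Hence
\[
\Delta\sum_{k=1}^Kf_k\le\epsilon N+s(1-\theta+\theta\ln\theta)+2\epsilon s.
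\]
Substitute these bounds into \eqref{eq:alg}, together with $M\ge as-\epsilon s$ from \eqref{eq:M} and $\lambda\ln\theta=a-1$:
\[
\LW\le\Gamma N+s\Big[\theta-\frac{\theta a^2}{\lambda+a}+\lambda(1-\theta)+\theta(a-1)\Big]+3\epsilon(N+s).
\]
The square bracket equals $\lambda-\lambda^2\theta/(\lambda+a)=\Gamma$. By \eqref{eq:opt}, $\LW\le(\Gamma+3\epsilon)\LW^*$. Letting $h\to\infty$ proves the theorem.
\end{proof}

Knowing $T$ does not help the mechanism. Announce $T=N+n\Delta$, and replace each early end of traffic by requests with $v=e=0$.

\section{Other Objectives and Seller Models}

\subsection{The Weighted Platform Objective}
For arbitrary experience values, Theorem~\ref{thm:welfare} gives $\OBJ\ge\min\{\Gamma-\epsilon,1-\lambda\}\OBJ^*$. With $a=1$ and $\lambda=(\sqrt5-1)/2$, this is an exactly truthful guarantee of $(3-\sqrt5)/2>0.381$. In two cases, LPA's own rank score gives the optimal ratio. Define \emph{weighted DLPA} by taking $g$ for $\lambda=1$ and replacing \eqref{eq:rule} with
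\[
x(z)=\rank\big((\mu_i(z)v_{it}+\kappa e_{it})_i\big).
\]

\begin{theorem}\label{thm:obj}
Weighted DLPA satisfies $\OBJ\ge(\Gamma(a,1)-\epsilon)\LW(x^*)+\kappa\UE(x^*)$ for every offline allocation $x^*$. It is $a$-truthful in each of the following cases:
\begin{enumerate}
\item $e_{it}=c_iv_{it}$ for public constants $c_i\ge0$, as when experience is measured by sales volume;
\item the ROI targets are public, and the experience values are arbitrary.
\end{enumerate}
In either case, no $a$-truthful mechanism has a ratio above $\Gamma(a,1)=1-\ee^{a-1}/(1+a)$ for $\OBJ$.
\end{theorem}
\begin{proof}
With the new score, \eqref{eq:instant} holds for $\lambda=1$ after adding $\kappa\sum_ie_{it}x_i(z)$ on the left and $\kappa\sum_ie_{it}x^*_{it}$ to the other two expressions. Integrating and applying Lemma~\ref{lem:dual} gives the guarantee.

In case~1, seller $j$'s score is $v_{jt}$ times the schedule $w_jg(W_j/S_j)+\kappa c_j$. The proof of Theorem~\ref{thm:ic} applies with $\lambda=1$ and $\omega=wg(0)+\kappa c_i$.

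In case~2, let $\overline W$ be the seller's demand when her multiplier is held at $wg(0)$. The run with report $S'$ coincides with that run until her demand reaches $aS'$. Thus \eqref{eq:truth} still holds. For any $S'$, either $\overline W<aS'$ and her demand is $\overline W$, or her sales are at most $S'\le\overline W/a$. Her value is therefore at most $\min\{S,\overline W/a\}\le V/a$.

For the impossibility, take $\lambda=1$ and delete product $0$ from the proof of Theorem~\ref{thm:lower}. Then \eqref{eq:prefix} holds trivially, $\OBJ=\LW$, and the instance belongs to both cases.
\end{proof}

Some restriction on this rank score is necessary. Take $a=\kappa=1$ and one slot with $\beta_1=1$, so that $g(0)=1/2$. Let the types be $(S_1,w_1)=(1,4)$ and $(S_2,w_2)=(1,2)$. For a small $\delta>0$, the first request has $v=(\delta,1)$ and $e=(1-3\delta/2,0)$. The second has $v=(1/4,1)$ and $e=0$. Seller~1 sells $\delta$ when truthful. If she reports $w_1=2$, her rival sells out on the first request, and she sells $1/4$.

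\subsection{Profit-Maximizing Sellers}
Now suppose that a seller of type $(S,w)$ maximizes $w\min\{S,V\}-p$. Her valuation is that of an AdWords bidder with a private cap and a private value per sale. Truthfulness here means that reporting $(S,w)$ is a dominant strategy on every request sequence.

\begin{theorem}\label{thm:profit}
Consider truthful mechanisms for profit-maximizing sellers that are Borel measurable in the reports and $(1-\lambda)$-competitive for $\UE$. Their best competitive ratio for $\LW$ is $\lambda/(1+\lambda)$. It is attained by the allocation rule of DLPA with $a=1$, with payments that leave every truthful seller a nonnegative profit.
\end{theorem}
\begin{proof}
\textbf{Achievability.} Fix the requests and the other reports. Let $\overline W(w)$ be the seller's demand when her multiplier is held at $wg(0)$. It is nondecreasing in $w$ by Lemma~\ref{lem:compare}. With $a=1$, a report $(S,w)$ yields sales $\min\{S,\overline W(w)\}$. Following Myerson~\cite{Myerson}, charge $\int_0^V\pi(y)\,dy$ for sales $V$, where $\pi(y)=\inf\{w'>0:\overline W(w')\ge y\}$. A seller of type $(S,w)$ who obtains $V$ then earns
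\[
\int_0^V\big(w\mathbf{1}\{y\le S\}-\pi(y)\big)\,dy.
\]
The integrand is nonnegative up to $\min\{S,\overline W(w)\}$ and nonpositive afterwards. Truthful reporting is therefore optimal and gives a nonnegative profit. Theorem~\ref{thm:welfare} supplies both guarantees.

\textbf{Impossibility.} The proof of Theorem~\ref{thm:lower} uses incentives only through \eqref{eq:star}, for finitely many stock profiles and times $t\le N$. We show that all these instances of \eqref{eq:star} hold with $a=1$ for some vector of weights in $[1,1+\epsilon]^n$. Using that vector increases the bound on $\LW$ by a factor of at most $1+\epsilon$ and preserves \eqref{eq:opt}.

Fix a seller, the other reports and $t$. Let $V(S,w)$ and $U(S,w)$ be her truthful sales and profit. By truthfulness, $U(S,\cdot)$ is convex with subgradient $\min\{S,V(S,w)\}$, so it is differentiable outside a countable set. By measurability and Fubini's theorem, almost every weight vector is a point of differentiability in each seller's own weight, for all of the finitely many stock profiles and times. Fix such a vector, and let $w$ be this seller's weight in it.

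Let $S<S'$ and $V(S',w)\le S$. A seller with stock $S'$ can imitate one with stock $S$, so $U(S',\cdot)\ge U(S,\cdot)$ everywhere. At $w$ the reverse imitation loses no value, so equality holds there. The two derivatives at $w$ must then agree. This says that $\min\{S,V(S,w)\}=V(S',w)$, which gives \eqref{eq:star}.
\end{proof}

\subsection{Verified Stock}
We return to value maximizers. Theorem~\ref{thm:lower} relies on a seller's ability to overstate her stock, which a platform that holds the inventory can prevent. The ROI target is then still private, so sales must still be monotone in the report despite the feedback through the rivals' pacing. An exponential pacing function has this property.

\begin{theorem}\label{thm:verified}
Suppose that sellers may understate their stocks and misreport their ROI targets, but cannot overstate their stocks. Let $\varphi=(1+\sqrt5)/2$. There is an exactly truthful deterministic online mechanism whose competitive ratio for $\LW$ is at least $1-\ee^{\varphi-1}/\varphi^3>0.562$.
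\end{theorem}
\begin{proof}
Let $b=\ee^{\varphi-1}/(\varphi+1)<1$, $g(y)=b\,\ee^{-\varphi y}$ and $G(y)=\int_0^yg$. On request $t$, choose $x_t\in\F$ to maximize the concave function
\[
\sum_iw_iS_i\,G\Big(\frac{W_i(t-1)+v_{it}x_i}{S_i}\Big).
\]
As before, sales are $V_i=\min\{S_i,W_i\}$ and the payment is $w_iV_i$. Put $\mu_i(t)=w_ig(W_i(t)/S_i)>0$. By first-order optimality, $x_t$ maximizes $\sum_i\mu_i(t)v_{it}x_i$ over $\F$.

\textbf{Welfare.} By concavity, request $t$ increases $\sum_iw_iS_iG(W_i/S_i)$ by at least $\sum_i\mu_i(t)v_{it}x_{it}\ge\sum_i\mu_i(T)v_{it}x^*_{it}$. So \eqref{eq:sum} holds with $\lambda=1$. The function $u$ of Lemma~\ref{lem:dual} is nonnegative, since $G(y)\le\min\{by,b/\varphi\}$. Moreover,
\[
u(y)+g(y)=\min\{y,1\}-\frac b\varphi+\frac1\varphi\,\ee^{\varphi(1-y)-1}\ \ge\ 1-\frac b\varphi .
\]
This is clear for $y\ge1$, and for $y<1$ it follows from $\ee^{r-1}\ge r$. Lemma~\ref{lem:dual} gives the ratio $1-b/\varphi=1-\ee^{\varphi-1}/\varphi^3$.

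\textbf{Truthfulness.} The truthful outcome is affordable, and overstating $w$ is unaffordable whenever it produces sales. So let $H$ be the run in which seller $i$ reports her type $(S,w)$, and let $L$ be a run in which she reports $S'\le S$ and $w'\le w$. It suffices to show that $W_i^H(T)\ge W_i^L(T)$. Define
\[
R(t)=\frac w{w'}\exp\Big(\varphi W_i^L(t)\Big(\frac1{S'}-\frac1S\Big)\Big),
\]
which is at least $1$ and nondecreasing in $t$. We prove by induction on $t$ that
\begin{equation}\label{eq:inv}
\mu_j^H(t)\le R(t)\,\mu_j^L(t)\qquad\text{for every seller }j.
\end{equation}
Since $\mu_i^H/\mu_i^L=R\exp(\varphi(W_i^L-W_i^H)/S)$, the case $j=i$ is equivalent to $W_i^H(t)\ge W_i^L(t)$. The claim holds at $t=0$.

Suppose it holds at $t-1$. Any seller $j$ who violates it at $t$ must have $v_{jt}x^H_{jt}<v_{jt}x^L_{jt}$. Otherwise $\mu_j^H/\mu_j^L$ would not increase when $j\ne i$, and $W_i^H-W_i^L$ would not decrease when $j=i$. Suppose seller $k$ violates \eqref{eq:inv} at $t$. Put $\sigma=\mu_k^H(t)v_{kt}>0$ and
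\[
A=\{j:\mu_j^H(t)v_{jt}\ge\sigma\},\qquad C=\{j:R(t)\mu_j^L(t)v_{jt}\ge\sigma\}.
\]
Then $k\in A\setminus C$, and every member of $A\setminus C$ violates \eqref{eq:inv}. Hence $x_t^H(A\setminus C)<x_t^L(A\setminus C)$. On the other hand, \eqref{eq:tight} gives $x_t^H(A)=\rho(|A|)$ and $x_t^L(C)=\rho(|C|)$. By feasibility and the concavity of $\rho$,
\[
x_t^H(A\setminus C)\ge\rho(|A|)-\rho(|A\cap C|)\ge\rho(|A\cup C|)-\rho(|C|)\ge x_t^L(A\setminus C).
\]
This contradiction completes the induction.
\end{proof}

\section{Conclusion}
For stock-constrained sellers, truthfulness costs nothing at equilibrium~\cite{Li}. Under adversarial divisible traffic it has a cost, and $\Gamma(a,\lambda)$ gives that cost exactly for deterministic mechanisms. Liquid payments remain optimal, provided that pacing is delayed.

Three questions are not settled here. For the weighted objective with arbitrary experience values and private ROI targets, the best exactly truthful ratio lies between $0.381$ and $1/2$. With verified stock, the best ratio for liquid welfare lies between $0.562$ and $1-1/\ee$. Finally, our impossibility does not apply to sellers who judge each random outcome separately, and the algorithm of \cite{Udwani} suggests that the frontier for them is different.

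\end{document}
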